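# Deterministic and Randomized Complexity of Smooth *B*-vex Programming Involving *n*-Set Functions

Claude

*Autonomous unpublished manuscript*

We study how many evaluations of functions and derivatives are needed to solve the goal (minimax) form of a multiobjective $B$-vex program involving $n$-set functions on an atomless measure space. The derivatives are assumed to be bounded, with a concave modulus of continuity $\omega$ in $L_\infty$, and the kernels $B$ lie between $1/\kappa$ and $\kappa$. For fixed $\kappa$, the least worst-case error after $T$ evaluations has exact order $\omega(1/T)$ for deterministic methods and $T^{-1/2}\omega(T^{-3/2})$ for randomized methods. The second order is that of point functions, so set functions can be optimized as fast as point functions, but only by randomizing. The gap occurs already for one convex set function, and it is exponential for a logarithmic modulus. The randomized methods rest on an extension theorem that requires neither convexity nor weak* continuity.

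## 1. INTRODUCTION

Morris [18] introduced a differential calculus and a duality theory for optimization over measurable sets, and proposed numerical procedures. Corley [6] carried the theory over to $n$-set functions, and Zalmai [25] weakened the convexity assumptions. Bector *et al.* [2] treated multiobjective fractional programs. Bector and Singh [3] obtained optimality conditions and Wolfe duality for the wider class of multiobjective $B$-vex programs. In all this work set functions behave like point functions, and it is natural to ask whether the programs can also be *solved* like ordinary convex programs. Descent methods that work directly with sets were analyzed by Hahn *et al.* [9] and Manns *et al.* [12]. We know of no lower bound, and no method proved optimal, in this setting.

For convex point functions with $\alpha$-Hölder gradient on a Hilbert ball, the optimal error after $T$ evaluations has order $T^{-(1+3\alpha)/2}$; see Nemirovski and Nesterov [19]. In the classical Lipschitz and smooth cases randomization does not improve the optimal rate [20, 24]. Point functions that are $B$-vex with bounded kernel are called tilted convex by Martínez-Rubio [13] and Pedramfar *et al.* [23]. For one such function with Lipschitz gradient, Martínez-Rubio [13, 14] obtained the accelerated rate up to logarithmic factors. Such methods evaluate the function at convex combinations of earlier points, where a set function is not defined.

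In the present paper we answer the question for the goal form of the program in [3], assuming bounded kernels and derivatives with modulus of continuity $\omega$ in $L_\infty$ (Theorem 2.1). A randomized method attains the point-function rate, without logarithmic loss, for any number of objectives and constraints with different kernels. No deterministic method does so, and among deterministic methods simple descent is optimal. For $\alpha$-Hölder derivatives and a fixed bound on the kernels, accuracy $\varepsilon$ costs on the order of $\varepsilon^{-1/\alpha}$ deterministic evaluations, against $\varepsilon^{-2/(1+3\alpha)}$ randomized ones.

## 2. NOTATION, DEFINITIONS, AND PRELIMINARIES

Let $(X,A,\mu)$ be a finite atomless measure space with $L_1$ separable. We regard an $n$-tuple $(S_1,\dots,S_n)$ as the subset $\bigcup_i S_i\times\{i\}$ of $X\times\{1,\dots,n\}$, and normalize the measure of this space to one. The measure of the symmetric difference is then equivalent to the pseudometric of [3], and the partial derivatives combine, up to the normalizing factor, into one derivative. We may therefore write $A$ in place of $A^n$ and assume $\mu(X)=1$. No constant below depends on $n$. Put

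$$d(R,S)=\mu(R\,\Delta\,S),\qquad \langle h,f\rangle=\int hf\,d\mu,\qquad K=\{f\in L_\infty:0\le f\le1\}.$$

We write $I_S$ for the indicator of $S$. The distance to a fixed set is affine in the indicator:

$$d(R,S)=\langle 1-2I_S,\ I_R-I_S\rangle. \tag{2.1}$$

We use Lyapunov's theorem in the following form [11]: given $f\in K$ and finitely many $h_j\in L_1$, there is $S\in A$ with $\langle h_j,I_S\rangle=\langle h_j,f\rangle$ for all $j$.

A *modulus* is a continuous, concave, nondecreasing function $\omega$ on $[0,\infty)$ with $\omega(0)=0<\omega(1)$. It satisfies

$$\min\{1,t/r\}\le\omega(t)/\omega(r)\le\max\{1,t/r\}\qquad(t\ge0,\ r>0). \tag{2.2}$$

DEFINITION 2.1. A function $F:A\to\mathbb R$ is *differentiable* [18] if for each $S$ there is $DF(S)\in L_1$ with

$$F(R)=F(S)+\langle DF(S),I_R-I_S\rangle+o(d(R,S)).$$

It is *$\omega$-smooth* if, moreover, $DF(S)\in L_\infty$ and $\|DF(R)-DF(S)\|_\infty\le\omega(d(R,S))$ for all $R,S$.

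DEFINITION 2.2. A differentiable $F$ is *$B$-vex* [3], with kernel $B>0$, if

$$B(R,S)[F(R)-F(S)]\ge\langle DF(S),I_R-I_S\rangle\qquad(R,S\in A).$$

For $\kappa\ge1$, let $\mathcal B(\omega,\kappa)$ be the class of $\omega$-smooth functions that are $B$-vex for some kernel with $1/\kappa\le B\le\kappa$.

Such a kernel exists if and only if

$$\langle DF(S),I_R-I_S\rangle\le\beta(F(R)-F(S)),\qquad\text{where }\beta(t)=\max\{\kappa t,\ t/\kappa\}. \tag{2.3}$$

The case $\kappa=1$ is convexity.

LEMMA 2.1. *Let $F$ be $\omega$-smooth, $M=\sup_S\|DF(S)\|_\infty$, and $d=d(R,S)$. Then $|F(R)-F(S)|\le Md$ and*

$$|F(R)-F(S)-\langle DF(S),I_R-I_S\rangle|\le d\,\omega(d).$$

*Proof.* Since $\mu$ is atomless, there is a path $S_t$, $0\le t\le d$, from $S$ to $R$ with $d(S_s,S_t)=|s-t|$. At every point, the Dini derivatives of $F(S_t)$ are bounded in absolute value by $M$, and those of $F(S_t)-\langle DF(S),I_{S_t}\rangle$ by $\omega(d)$. Both estimates follow. ∎

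The program of [3] is

$$\text{(VP)}\qquad \text{V-min }[Q_1(S),\dots,Q_p(S)]\quad\text{subject to }Q_{ij}(S)\le0\quad(i\le p,\ j\le m).$$

Given a target $\zeta\in\mathbb R^p$, list the functions $Q_i-\zeta_i$ and $Q_{ij}$ as $F_1,\dots,F_q$. The *goal form* of (VP) is

$$\text{(GP)}\qquad \text{minimize } H(S)=\max_{i\le q}F_i(S),\qquad S\in A.$$

Put $H^*=\inf_A H$ and call $H(S)-H^*$ the *error* of $S$. If the target is attainable, a set with error $\varepsilon$ meets all targets and constraints to within $\varepsilon$. Every efficient solution of (VP) solves (GP) when $\zeta$ is its objective vector. We assume that each $F_i$ belongs to $\mathcal B(\omega,\kappa)$. The kernels may all be different, and the infimum need not be attained.

DEFINITION 2.3. An *evaluation* at $S$ returns $F_i(S)$ and $DF_i(S)$ for all $i$. A *deterministic method* with $T$ evaluations chooses $S_1,\dots,S_{T+1}\in A$, each as an arbitrary function of the evaluations at the preceding sets, and outputs $S_{T+1}$. A *randomized method* is a deterministic method drawn at random, independently of the problem, whose error is a random variable for each problem. Methods may depend on $\omega,\kappa,q,T$. We denote by $e_T^{\rm det}$ and $e_T^{\rm ran}$ the infimum, over methods of each kind, of the worst-case expected error for (GP).

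As in [20], only evaluations are counted. Our main result is proved in Sections 4 and 5.

THEOREM 2.1 (Main Theorem). *There are absolute constants $c,C>0$ such that, for every modulus $\omega$ and all $\kappa,q,T\ge1$,*

$$c\min\{\omega(1),\ \kappa\,\omega(1/T)\}\le e_T^{\rm det}\le C\min\{\omega(1),\ \kappa\,\omega(\kappa/T)\},$$

$$c\,T^{-1/2}\omega(T^{-3/2})\le e_T^{\rm ran}\le C\kappa^2\,T^{-1/2}\omega(\kappa^2T^{-3/2}).$$

*In particular, up to factors depending only on $\kappa$,*

$$e_T^{\rm det}\asymp\omega(1/T),\qquad e_T^{\rm ran}\asymp T^{-1/2}\omega(T^{-3/2}).$$

## 3. EXTENSION THEOREM

Call $\bar F:K\to\mathbb R$ *$\omega$-smooth* if there is a map $D\bar F:K\to L_\infty$ such that, with $t=\|g-f\|_1$,

$$\|D\bar F(g)-D\bar F(f)\|_\infty\le\omega(t),\qquad|\bar F(g)-\bar F(f)-\langle D\bar F(f),g-f\rangle|\le t\,\omega(t). \tag{3.1}$$

Let $\Pi=\{E_1,\dots,E_N\}$ be a measurable partition of $X$ with mesh $h=\max_j\mu(E_j)$. Let $U_1,\dots,U_N$ be independent and uniform on $(0,1)$. The *random rounding* of $f\in K$ is the set

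$$f^\Pi=\bigcup_j\{x\in E_j:f(x)>U_j\}.$$

Its indicator has mean $f$, and the rounding of $I_S$ is $S$.

Extension by random rounding goes back to Owen [22] and, for nonatomic games, to Mertens [15] and Monderer and Neyman [17]. Extensions of games that are limits of polynomials in measures are treated in [1, 16]. We assume no such approximation.

THEOREM 3.1 (Extension). *Let $F$ be $\omega$-smooth on $A$, with $\|DF(S)\|_\infty\le M$ for all $S$.*

(i) *There is exactly one $\omega$-smooth $\bar F$ on $K$ with $\bar F(I_S)=F(S)$ for all $S$. It is $M$-Lipschitz in $L_1$, and $D\bar F(I_S)=DF(S)$.*

(ii) *As the mesh tends to zero,*

$$\mathbb E\,|F(f^\Pi)-\bar F(f)|+\mathbb E\,\|DF(f^\Pi)-D\bar F(f)\|_1\to0$$

*uniformly in $f\in K$, at a rate depending only on $\omega$ and $M$.*

(iii) *If $F\in\mathcal B(\omega,\kappa)$, then $\langle D\bar F(f),g-f\rangle\le\beta(\bar F(g)-\bar F(f))$ for all $f,g\in K$.*

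*Proof.* Put $\sigma=\omega(\sqrt h)$, $F_\Pi(f)=\mathbb E\,F(f^\Pi)$, and $G_\Pi(f)=\mathbb E\,DF(f^\Pi)$.

We first show that the derivative concentrates. A function of independent variables that changes by at most $c_j$ with the $j$th variable has variance at most $\frac14\sum c_j^2$, by the Efron–Stein inequality [4]. Thus $\varphi(f^\Pi)$ has standard deviation at most $L\sqrt h/2$ whenever $\varphi$ is $L$-Lipschitz on $A$.

Suppose instead that $|\varphi(R)-\varphi(S)|\le\omega(d(R,S))$. The function

$$S\mapsto\inf_R\,[\varphi(R)+\sigma h^{-1/2}d(R,S)]$$

is $\sigma h^{-1/2}$-Lipschitz and, by (2.2), lies between $\varphi-\sigma$ and $\varphi$. Hence $\varphi(f^\Pi)$ has standard deviation at most $\sigma$. Apply this to the average of $DF(S)$ over each cell of an arbitrary finite partition, and sum the variances with the measures of the cells as weights. Passing to the limit along refining partitions that generate $A$ up to null sets, we obtain

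$$\mathbb E\,\|DF(f^\Pi)-G_\Pi(f)\|_2^2\le\sigma^2. \tag{3.2}$$

Next round $f$ and $g$ with the same $U_j$. The variable $d=d(f^\Pi,g^\Pi)$ has mean $t=\|g-f\|_1$ and variance at most $h/4$. By concavity, $\mathbb E\,\omega(d)\le\omega(t)$ and

$$\mathbb E[d\,\omega(d)]\le t\,\omega(t)+\omega(1)\,\mathbb E|d-t|\le t\,\omega(t)+\sigma.$$

Consequently $\|G_\Pi(g)-G_\Pi(f)\|_\infty\le\omega(t)$. Taking expectations in Lemma 2.1 and using (3.2), we also get $|F_\Pi(g)-F_\Pi(f)|\le Mt$ and

$$|F_\Pi(g)-F_\Pi(f)-\langle G_\Pi(f),g-f\rangle|\le t\,\omega(t)+2\sigma. \tag{3.3}$$

Take a sequence of partitions with mesh tending to zero. The limits of $F_\Pi(f)$ and the weak* limits of $G_\Pi(f)$ along a free ultrafilter define an extension with the properties listed in (i).

Now let $\bar F$ be any $\omega$-smooth extension. We use Lindeberg's replacement argument. Let $f_j$ equal $I_{f^\Pi}$ on $E_1\cup\dots\cup E_j$ and $f$ elsewhere. Given $U_1,\dots,U_{j-1}$, the difference $f_j-f_{j-1}$ has mean zero, and its $L_1$ norm is at most $\mu(E_j)$. By (3.1),

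$$|\mathbb E\,\bar F(f_j)-\mathbb E\,\bar F(f_{j-1})|\le\mu(E_j)\,\omega(h).$$

Summation gives

$$|F_\Pi(f)-\bar F(f)|\le\omega(h)\le\sigma. \tag{3.4}$$

This proves uniqueness, and also $\mathbb E|F(f^\Pi)-\bar F(f)|\le\sigma+M\sqrt h$.

Put $W=G_\Pi(f)-D\bar F(f)$. From (3.1), (3.3), and (3.4),

$$|\langle W,g-f\rangle|\le2t\,\omega(t)+4\sigma.$$

For $0<s\le1$, apply this to $g=f+s(I_E-f)$, first with $E=\{W>0\}$ and then with its complement. Subtraction gives $\|W\|_1\le4\omega(s)+8\sigma/s$. Together with (3.2), this proves (ii).

Finally, put $R=g^\Pi$ and $S=f^\Pi$ in (2.3), take expectations, and let $h\to0$. Since $\beta$ is Lipschitz, (ii) yields (iii). ∎

COROLLARY 3.1. *If $F_1,\dots,F_q$ are $\omega$-smooth, the range of $(F_1,\dots,F_q)$ on $A$ is dense in the range of $(\bar F_1,\dots,\bar F_q)$ on $K$.*

*Remark* 3.1. The extension need not be weak* continuous, even for convex $F$. On $[0,1]$ let $\bar F(f)=\sum_w\langle w,f\rangle^4$, summed over the nonconstant Walsh functions. By Bessel's inequality it is $\omega$-smooth with $\omega(t)=12t$. The indicators of the sets $\{w=1\}$ tend weak* to $1/2$. The function equals $1/16$ at each of them, but $\bar F(1/2)=0$.

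From now on we omit the bars. Thus $H$ is defined on $K$, and $\inf_KH=H^*$ by Corollary 3.1. Its linearization at $f$ is the convex, weak* continuous function

$$\ell_f(g)=\max_i\,[F_i(f)+\langle DF_i(f),g-f\rangle].$$

LEMMA 3.1. *For $f,g\in K$ and $0\le t\le1/\kappa$,*

$$|H(g)-\ell_f(g)|\le\|g-f\|_1\,\omega(\|g-f\|_1), \tag{3.5}$$

$$\ell_f(f+t(g-f))\le H(f)+t\,\beta(H(g)-H(f)). \tag{3.6}$$

*Proof.* The first inequality follows from (3.1). By Theorem 3.1(iii), the $i$th term on the left of (3.6) is at most $a+t\beta(b-a)$, where $a=F_i(f)$ and $b=F_i(g)$. Since $t\kappa\le1$, this expression is nondecreasing in both $a$ and $b$. ∎

## 4. DETERMINISTIC METHODS

The upper bound comes from the method of Frank and Wolfe [7], with Lyapunov's theorem replacing convex combinations. Compare [9, 14].

THEOREM 4.1 (Deterministic Upper Bound). $e_T^{\rm det}\le\min\{2\omega(1),\ 4\kappa\,\omega(\kappa/T)\}$.

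*Proof.* A step of length $t\in(0,1]$ from $S$ uses one evaluation. Choose $g\in K$ minimizing $\ell_{I_S}(I_S+t(g-I_S))$. Then choose $S'$ whose indicator has the same integrals as $I_S+t(g-I_S)$ against $1-2I_S$ and all the $DF_i(S)$. By (2.1), $d(S',S)\le t$, so

$$H(S')\le\min_{g\in K}\ell_{I_S}(I_S+t(g-I_S))+t\,\omega(t).$$

By (3.5), one step of length $1$ from $\emptyset$ gives a set with error $\varepsilon_0\le2\omega(1)$.

Continue with lengths $t_j=2\kappa/s_j\le1/\kappa$, where $s_j=j+2\kappa^2$ and $j\ge0$. By (3.6), the successive errors satisfy

$$\varepsilon_{j+1}\le(1-2/s_j)\,\varepsilon_j+t_j\,\omega(t_j).$$

We claim that $\varepsilon_j\le2\kappa\,\omega(t_j)$. For $j=0$ this follows from (2.2). If it holds for $j$, then

$$\varepsilon_{j+1}\le2\kappa\,\omega(t_j)\Big(1-\frac1{s_j}\Big)\le2\kappa\,\omega(t_j)\frac{s_j}{s_j+1}\le2\kappa\,\omega(t_{j+1}).$$

After $T$ evaluations the error is $\varepsilon_{T-1}\le2\kappa\,\omega(2\kappa/T)\le4\kappa\,\omega(\kappa/T)$. ∎

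For the lower bounds we use a resisting oracle [20] and a local smoothing of the maximum, along the lines of Guzmán and Nemirovski [8]. Their smoothing in the maximum norm loses a logarithm. We avoid that loss by modifying entropy smoothing [21].

LEMMA 4.1. *There are convex differentiable functions $\Phi_k$ on $\mathbb R^k$, $k\ge1$, whose gradients are probability vectors, such that:*

(i) $\max_su_s-2k\le\Phi_k(u)\le\max_su_s$.

(ii) $|\nabla\Phi_k(u)-\nabla\Phi_k(v)|_1\le9\,|u-v|_\infty$.

(iii) *If $u_s\le u_t+1$ for all $s>t$, then $\Phi_k(u)=\Phi_t(u_1,\dots,u_t)$ and $\nabla\Phi_k(u)=(\nabla\Phi_t(u_1,\dots,u_t),0,\dots,0)$.*

*Proof.* Extend a probability vector $\lambda\in\mathbb R^k$ by zeros, and put

$$\pi_j=\sum_{s\le j}2^{s-j-1}\lambda_s\qquad(j\ge1).$$

Then $\pi$ is a probability distribution with mean $1+\sum s\lambda_s$. With $\operatorname{Ent}\pi=-\sum\pi_j\log\pi_j$, define

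$$J_u(\lambda)=\sum_s\lambda_s(u_s-2s)+\operatorname{Ent}\pi,\qquad\Phi_k(u)=\max_\lambda J_u(\lambda).$$

Gibbs' inequality gives $0\le\operatorname{Ent}\pi\le\sum_j\pi_j\log2^j\le2\sum_ss\lambda_s$, which proves (i).

Since $\lambda_j=2\pi_j-\pi_{j-1}$, with $\pi_0=0$, we have $|\lambda-\lambda'|_1\le3|\pi-\pi'|_1$. By Pinsker's inequality [4], entropy is strongly concave with constant $1$ in the $\ell_1$ norm. Hence $J_u$ is strongly concave with constant $1/9$. Its maximizer is unique and equals $\nabla\Phi_k(u)$. The maximizers $\lambda,\lambda'$ for $u,v$ satisfy $(u-v)\cdot(\lambda-\lambda')\ge|\lambda-\lambda'|_1^2/9$, which gives (ii).

For (iii), suppose $\lambda$ has positive mass beyond $t$, and form $\lambda'$ by moving that mass to $t$. Then $\pi'_j=\pi_j$ for $j<t$, and $\pi'_j=2^{t-j}\pi'_t>0$ for $j\ge t$. By concavity,

$$\operatorname{Ent}\pi-\operatorname{Ent}\pi'\le-\sum_{j\ge t}(1+\log\pi'_j)(\pi_j-\pi'_j)=(\log2)\sum_{s>t}(s-t)\lambda_s.$$

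Therefore

$$J_u(\lambda)-J_u(\lambda')\le\sum_{s>t}\lambda_s\,[1-(2-\log2)(s-t)]<0.$$

The maximizer is thus supported on $\{1,\dots,t\}$, and (iii) follows. ∎

By (2.1), the function $-d(\cdot,S)$ is convex although it has a strict maximum at $S$. This allows us to place a peak at every set that a deterministic method chooses.

THEOREM 4.2 (Deterministic Lower Bound). *For every deterministic method with $T$ evaluations there is $F\in\mathcal B(\omega,\kappa)$, with $\|DF\|_\infty\le\omega(1)$, such that the error for $F_1=\dots=F_q=F$ is at least*

$$10^{-4}\min\{\omega(1),\ \kappa\,\omega(1/(T+1))\}.$$

*Proof.* Put

$$k=T+1,\qquad\eta=\frac1{32k},\qquad a=\frac{\omega(1/k)}{304},\qquad\gamma=\min\Big\{\kappa,\ \frac{\omega(1)}{\omega(1/k)}\Big\}\ge1.$$

When the method has chosen $S_1,\dots,S_t$, answer with the value and derivative at $S_t$ of $aP_t$, where

$$P_t(S)=\eta\,\Phi_t\big(-d(S,S_1)/\eta,\dots,-d(S,S_t)/\eta\big).$$

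This determines $S_1,\dots,S_k$, the last being the output. Let $P=P_k$, which is convex by (2.1). At $S_t$, the $t$th argument of $\Phi_k$ is zero and all the others are nonpositive. By Lemma 4.1, $P$ and $P_t$ have the same value and derivative there, and $P(S_t)\ge-1/16$.

Let $V$ contain half of each atom of the algebra generated by $S_1,\dots,S_k$, and put $v(S)=d(S,V)$. Then $v(S_t)=1/2$ for all $t$. The triangle inequality and Lemma 4.1(i) give $P\le v-1/2$.

Let $\chi(s)$ equal $0$ for $s\le-1/16$, $s$ for $s\ge1/16$, and $4(s+1/16)^2$ in between. Define

$$N=\frac v2-\frac38,\qquad G=N+\chi(P-N),\qquad F=a\Big[G-2(\gamma-1)\Big(\frac18-v\Big)_+^2\Big].$$

These are $C^1$ functions of finitely many integrals of bounded functions over $S$, so they are differentiable.

At each $S_t$ we have $P-N\ge1/16$ and $v>1/8$. Hence $F$ and $aP$ have the same value and derivative at $S_t$, and the answers given were those of $F$.

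We next check $B$-vexity. The function $G$ is convex, because $N$ is affine and $\chi$ is convex and nondecreasing. Where $v\le1/8$ we have $P-N\le-1/16$, so $G=N\in[-3/8,-5/16]$. Elsewhere $G\ge N>-5/16$. It follows that

$$F=a\,\psi(G),\qquad\psi(s)=s-8(\gamma-1)\Big(-\frac5{16}-s\Big)_+^2,$$

and $1\le\psi'\le\gamma$ on $[-3/8,\infty)$. By the mean value theorem, $F$ is $B$-vex with $B(R,S)=\psi'(G(S))/\psi'(\xi)$ for some $\xi$ between $G(R)$ and $G(S)$. Thus $1/\kappa\le B\le\kappa$.

As for smoothness, $DG=(1-\chi')DN+\chi'DP$ has norm at most $1$, so $\|DF\|_\infty\le a\gamma\le\omega(1)$. The Lipschitz constant of $DG$, from $d$ to $L_\infty$, is at most $9/\eta+8(3/2)^2\le300k$. With $d=d(R,S)$, (2.2) gives

$$\|DF(R)-DF(S)\|_\infty\le a\,[300\min\{1,kd\}+4\gamma d]\le\frac{304\,a\,\omega(d)}{\omega(1/k)}=\omega(d).$$

Hence $F\in\mathcal B(\omega,\kappa)$. Finally,

$$F(S_k)-F(V)\ge a\Big(-\frac1{16}+\frac38+\frac{\gamma-1}{32}\Big)\ge\frac{a\gamma}{32},$$

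and $32\cdot304<10^4$. ∎

## 5. RANDOMIZED METHODS

A *sample at* $f\in K$ is an evaluation at $S=f^\Pi$, made with fresh random variables. It is *$\tau$-accurate* if

$$|F_i(S)-F_i(f)|+\|DF_i(S)-DF_i(f)\|_1\le\tau\qquad\text{for all }i.$$

In that case the observed function

$$\hat\ell_f(g)=\max_i\,[F_i(S)+\langle DF_i(S),g-f\rangle]$$

differs from $\ell_f$ by at most $\tau$ on $K$.

Suppose a bound $M$ on the derivatives is known, and let $\tau>0$. By Theorem 3.1(ii) and Markov's inequality, the method can choose $\Pi$ so that each sample is $\tau$-accurate with conditional probability at least $1-\tau$. This remains true if the values of $f$ are first rounded down to a sufficiently fine finite grid. We do so. Our methods then have finitely many possible runs on each problem, and no question of measurability arises.

The next procedure combines minimization over small balls, as in Carmon *et al.* [5], with the projections of accelerated level methods [10]. A second sample, taken at the minimizer over the ball, lets it handle different kernels without a line search. Put

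$$r_N=102\,\kappa^2N^{-3/2},\qquad\Delta_N=N\,r_N\,\omega(r_N).$$

LEMMA 5.1. *Let $N\ge72\kappa^2$ be an integer, let $\Delta\ge\Delta_N$, and let $x\in K$ satisfy $H(x)-H^*\le\Delta$. There is a procedure using $2N+1$ samples which, if they are all $(\Delta/N)$-accurate, returns $x'\in K$ with $H(x')-H^*\le\Delta/2$.*

*Proof.* Put $r=r_N$, $\delta=\Delta/N$, and $\theta=72\kappa^2/N\le1$. Then $r\omega(r)\le\delta\le\Delta/72$. Sample at $x$, and set $\hat H=\hat\ell_x(x)$ and $z=x$. Repeat the following $N$ times.

(a) Put $y=(1-\theta)x+\theta z$ and $K_y=\{g\in K:\|g-y\|_2\le r\}$. Sample at $y$, choose $u$ minimizing $\hat\ell_y$ over $K_y$, and sample at $u$.

(b) If $\hat\ell_u(u)\le\hat H-3\delta$, replace $x$ by $u$ and $\hat H$ by $\hat\ell_u(u)$.

(c) Otherwise replace $z$ by its $L_2$ projection onto the closed convex set

$$Z=\Big\{w\in K:\ \hat\ell_u\Big(u+\frac{(1-\theta)x+\theta w-u}{\kappa}\Big)\le\hat\ell_u(u)-11\delta\Big\},$$

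leaving $z$ unchanged if $Z$ is empty.

Return the last $x$.

We always have $|\hat H-H(x)|\le\delta$. Thus step (b) lowers $H(x)$ by at least $\delta$, while in step (c)

$$H(u)>H(x)-5\delta. \tag{5.1}$$

Suppose the conclusion fails. Since $H(x)$ never increases, there is $x^*\in K$ with $H(x)-H(x^*)>\Delta/2$ throughout the run. Also, step (b) occurs fewer than $\Delta/(2\delta)=N/2$ times. We show that step (c) occurs at most $N/2$ times, which is a contradiction.

First, $Z$ is far from $z$. By (3.5) and $\|\cdot\|_1\le\|\cdot\|_2$, on $K_y$ we have $|\hat\ell_y-H|\le2\delta$ and $|\hat\ell_u-H|\le5\delta$. The first estimate gives $H(u)\le H(g)+4\delta$ for $g\in K_y$. The second then gives

$$\hat\ell_u(g)\ge H(u)-9\delta\ge\hat\ell_u(u)-10\delta\qquad(g\in K_y). \tag{5.2}$$

If $w\in K$ and $\|w-z\|_2\le r/\theta$, then $(1-\theta)x+\theta w\in K_y$. The argument of $\hat\ell_u$ in the definition of $Z$ also lies in $K_y$, by convexity. So $w\notin Z$ by (5.2).

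Second, $x^*\in Z$. By (5.1), $H(u)-H(x^*)\ge\Delta/2-5\delta\ge\Delta/4$. For $w=x^*$, the argument in the definition of $Z$ is

$$g^*=(1-\theta)\Big(u+\frac{x-u}\kappa\Big)+\theta\Big(u+\frac{x^*-u}\kappa\Big).$$

Convexity of $\ell_u$, (3.6) with $t=1/\kappa$, and (5.1) yield

$$\ell_u(g^*)\le H(u)+5\delta-\frac{\theta\Delta}{4\kappa^2}=H(u)-13\delta.$$

Hence $\hat\ell_u(g^*)\le\hat\ell_u(u)-11\delta$, as required.

Each step (c) therefore lowers $\|z-x^*\|_2^2$ by at least $r^2/\theta^2$. This quantity is initially at most $1$, so there are at most $\theta^2/r^2=(72/102)^2N<N/2$ such steps. ∎

THEOREM 5.1 (Randomized Upper Bound). *For an absolute constant $C$,*

$$e_T^{\rm ran}\le C\kappa^2T^{-1/2}\omega(\kappa^2T^{-3/2}).$$

*Proof.* One evaluation at $\emptyset$ gives the bound $M=\max_i\|DF_i(\emptyset)\|_\infty+\omega(1)$. As in Theorem 4.1, it also gives a set with error at most $2\omega(1)$.

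Let $N_j=2^j\lceil72\kappa^2\rceil$. If $T<10N_0$, output this set. That suffices, because $T\le730\kappa^2$ and (2.2) imply

$$\kappa^2T^{-1/2}\omega(\kappa^2T^{-3/2})\ge\omega(1)\min\{\kappa^2T^{-1/2},\ \kappa^4T^{-2}\}\ge730^{-2}\omega(1).$$

Otherwise let $J$ be the largest index with $10N_J\le T$. At stage $j=0,\dots,J$, apply Lemma 5.1 twice with $N=N_j$, first with $\Delta=4\Delta_{N_j}$ and then with $\Delta=2\Delta_{N_j}$. The total number of evaluations is

$$1+\sum_{j\le J}2(2N_j+1)\le10N_J\le T.$$

Since $r_{N_0}\le1$, we have $\Delta_{N_0}\ge N_0r_{N_0}^2\,\omega(1)\ge\omega(1)$, so the initial set is admissible for stage $0$. Also $\Delta_{N_{j-1}}\le4\Delta_{N_j}$ by (2.2). By induction, if all samples are accurate, stage $j$ ends with $H(x)-H^*\le\Delta_{N_j}$.

Output a random rounding of the final $x$. Take $\tau$ smaller than all the required accuracies. Every set has error at most $M$, so the expected error is at most

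$$\Delta_{N_J}+\tau+(T+1)\tau M.$$

For small $\tau$ this is at most $2\Delta_{N_J}$. Since $N_J>T/20$, the result follows from (2.2). ∎

The matching lower bound uses hidden random directions, as in [20, 24].

THEOREM 5.2 (Randomized Lower Bound). *Let $k=T+1$. For every randomized method with $T$ evaluations there is a convex $\omega$-smooth $F$ such that the expected error for $F_1=\dots=F_q=F$ is at least $10^{-4}k^{-1/2}\omega(k^{-3/2})$.*

*Proof.* Put $\eta=k^{-3/2}/24$ and $a=\omega(k^{-3/2})/216$, and fix an integer $N\ge8k^2/\eta^2$. On $(X,\mu)$ choose independent symmetric $\pm1$-valued functions $w_{s,j}$, for $s\le k$ and $j\le N$. Draw $j_1,\dots,j_k$ independently and uniformly from $\{1,\dots,N\}$. Put $w_s=w_{s,j_s}$ and

$$P_t(S)=a\eta\,\Phi_t\big(\langle w_1,I_S\rangle/\eta,\dots,\langle w_t,I_S\rangle/\eta\big),\qquad F=P_k.$$

Then $F$ is convex, and with $d=d(R,S)$,

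$$\|DF(R)-DF(S)\|_\infty\le a\min\{2,9d/\eta\}\le\omega(d).$$

There are finitely many such $F$. It is therefore enough to bound the average error of each deterministic method.

Run the method, answering its $t$th request according to $P_t$. In this run $S_t$ depends only on $j_1,\dots,j_{t-1}$. For $s\ge t$, Bessel's inequality shows that $|\langle w_s,I_{S_t}\rangle|>\eta/2$ has probability at most $4/(\eta^2N)$. With probability at least $1/2$, none of these events occurs for $1\le t\le s\le k$. In that case Lemma 4.1(iii) shows that the answers are those of $F$, and Lemma 4.1(i) gives

$$F(S_k)\ge-3ak\eta=-\frac a{8\sqrt k}.$$

Let $W=\sum_sw_s$ and $V=\{W<0\}$. Since $\int W^2d\mu=k$ and $\int W^4d\mu\le3k^2$, Hölder's inequality gives $\|W\|_1\ge\sqrt{k/3}$. By symmetry,

$$\langle w_s,I_V\rangle=-\frac{\|W\|_1}{2k}\le-\frac1{4\sqrt k}\qquad\text{for every }s.$$

Thus $F(V)\le-a/(4\sqrt k)$, and the average error is at least $a/(16\sqrt k)$. ∎

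Theorems 4.1, 4.2, 5.1, and 5.2, together with (2.2), prove Theorem 2.1.

*Remark* 5.1. Suppose methods may evaluate the extensions at arbitrary points of $K$ and output a point of $K$. The method of Theorem 5.1 then becomes deterministic, and the proof of Theorem 5.2 is unchanged. For fixed $\kappa$, the order $T^{-1/2}\omega(T^{-3/2})$ is therefore also optimal for the point problem, with or without randomization.

By Theorem 4.2, deterministic methods must pay for a large kernel. Randomized methods have a bound free of both $\kappa$ and $\omega$. We obtain it by clipping the derivative in the normalized subgradient method [21].

THEOREM 5.3 (Bound Independent of the Kernel). *For every $M>0$ there is a randomized method with $T$ evaluations whose expected error is at most $5MT^{-1/3}$ on all problems* (GP) *with $F_i\in\mathcal B(\omega,\kappa)$ and $\|DF_i\|_\infty\le M$. Only the fineness of its rounding depends on $\omega$, $\kappa$, and $q$.*

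*Proof.* Put $\rho=T^{-1/3}$. Every set has error at most $M$, so we may assume $\rho\le1/2$. Start at $f_1=1/2$. Sample at $f_t$, let $i$ be the index of the largest observed value, and let $D$ be the observed derivative of $F_i$. Choose $s\ge0$ with

$$\mu\{|D|>s\}\le\rho\le\mu\{|D|\ge s\},$$

and put $b=D/\max\{|D|,s\}$, with $0/0=0$. Let $f_{t+1}$ be $f_t-\rho b$ truncated to $[0,1]$. Output the best evaluated set.

Assume that all samples are $\tau$-accurate, with $\tau\le M\rho/(4\kappa)$. Suppose some $g\in K$ satisfies $H(f_t)>H(g)+4M\rho$ for all $t\le T$. Put $g^\circ=\rho+(1-2\rho)g$. At step $t$ define $g'\in K$ by

$$g'=I_{\{D>0\}}\ \text{ on }\{|D|>s\},\qquad g'=g^\circ+\rho\operatorname{sgn}D\ \text{ elsewhere}.$$

Then $\|g'-g\|_1\le3\rho$ and $F_i(f_t)\ge H(f_t)-2\tau$, so $F_i(g')\le F_i(f_t)-M\rho/2$. By Theorem 3.1(iii),

$$\langle D,g'-f_t\rangle\le-\frac{M\rho}{2\kappa}+\tau<0.$$

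Pointwise, $s\,b\,(g'-f_t)\le D\,(g'-f_t)$. Hence $s>0$ and $\langle b,g'-f_t\rangle<0$; in particular $\|b\|_1\ge\rho$. Also $b\,(g'-g^\circ)\ge\rho|b|$ pointwise, so $\langle b,f_t-g^\circ\rangle\ge\rho\|b\|_1$. Since $|b|\le1$,

$$\|f_{t+1}-g^\circ\|_2^2\le\|f_t-g^\circ\|_2^2-\rho^2\|b\|_1\le\|f_t-g^\circ\|_2^2-\rho^3.$$

Summation gives $1=T\rho^3\le1/4$, a contradiction.

Thus $\min_{t\le T}H(f_t)\le H^*+4M\rho$. The expected error is at most $4M\rho+\tau+T\tau M$, which is at most $5M\rho$ for small $\tau$. ∎

## 6. SPECIAL CASES

For fixed $\kappa$, and in particular for convex programs, Theorem 2.1 gives the following numbers of evaluations for error $\varepsilon\to0$. The lower bounds hold already for one convex objective without constraints.

| Modulus on $(0,1]$ | Deterministic | Randomized |
|---|---|---|
| $t$ | $\Theta(\varepsilon^{-1})$ | $\Theta(\varepsilon^{-1/2})$ |
| $t^\alpha$, $0<\alpha<1$ | $\Theta(\varepsilon^{-1/\alpha})$ | $\Theta(\varepsilon^{-2/(1+3\alpha)})$ |
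| $1/\log(e^2/t)$ | $\exp\Theta(\varepsilon^{-1})$ | $O(\varepsilon^{-2})$ |

Next take $\omega(t)=t$, derivatives bounded by $1$, and $\varepsilon=10^{-5}$, and let $\kappa$ vary. By Theorem 4.2, a deterministic method needs at least $10\kappa-1$ evaluations. By Theorem 5.3, a randomized method needs a number that does not depend on $\kappa$. If the kernels are not bounded at all, no finite number of deterministic evaluations guarantees this accuracy.

Finally, consider the fractional program of [2, 3],

$$\text{(VFP)}\qquad\text{V-min}\Big[\frac{P_1(S)}{G_1(S)},\dots,\frac{P_p(S)}{G_p(S)}\Big]\quad\text{subject to }H_j(S)\le0\quad(j\le m).$$

Let $P_i\ge0$ and $H_j$ be convex, let $G_i$ be concave with $\inf G_i>0$, and let all these functions be $\omega$-smooth. By [3, Lemma 6.1], $P_i/G_i$ is $B$-vex with kernel $G_i(R)/G_i(S)$. By the quotient rule it is $L\omega$-smooth, where $L\ge1$ depends only on $\omega(1)$ and on bounds for the functions, their derivatives, and $1/G_i$. Our upper bounds therefore apply to the goal form of (VFP), with modulus $L\omega$ and $\kappa=\max_i(\sup G_i/\inf G_i)$. Their orders in $T$ cannot be improved, since $G_i\equiv1$ gives the convex case.

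## 7. CONCLUSION

For the goal form of multiobjective $B$-vex programming with $\omega$-smooth $n$-set functions and a fixed bound $\kappa$ on the kernels, we have found the optimal deterministic and randomized rates. Every such program extends uniquely to a smooth $B$-vex program on a convex set. Randomized methods solve it at the rate of that extension, and deterministic methods that evaluate only at sets cannot. We have not determined the exact dependence on $\kappa$; for one point function with Lipschitz gradient, [14] has a better power of $\kappa$ than Theorem 5.1, at the price of logarithmic factors. We have also not counted the cost of the auxiliary convex problems or of describing the random sets.
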